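# Tight Bounds on the Gain from Ordering in Online Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In self-directed linear regression, a learner predicts the labels of $n$ unit vectors in $\mathbb R^d$ in an order of its choice. Its gain is the factor by which it improves on the best learner that uses a random order. Kontonis, Ma and Tzamos showed that, under the Exponential Time Hypothesis, the optimal gain cannot be approximated efficiently within $d^{1/\mathrm{poly}(\log\log d)}$.

We show that the correct factor is linear in $d$. Under a randomized form of $\mathrm{FPT}\ne\mathrm W[1]$, every polynomial-time learner has gain at most $1+\varepsilon$ on some datasets whose optimal gain is $\Omega(d)$. Assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the same holds with optimal gain at least $d^{1-\delta}$. Conversely, an $\varepsilon d$-approximation is possible in polynomial time for every fixed $\varepsilon>0$.

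For uniformly random points on the sphere, we improve the known $O(\log d)$-approximation to a constant factor, and to $1+o(1)$ when $(\log n)/d$ tends to zero or to infinity.

## 1 Introduction

An online learner predicts one label at a time and pays for its errors as the true labels arrive. If the unlabeled examples are available beforehand, the learner may also be allowed to schedule them. This is the self-directed model of Goldman and Sloan [GS94]. Kontonis, Ma and Tzamos [KMT23] studied how much this freedom is worth in linear regression, and whether efficient learners can exploit it.

**Self-Directed Regression and Its Gain** We use their average-case model, in which the target has a uniform prior.

**Definition 1.1** (Self-Directed Linear Regression). *The learner receives a dataset $X$ of $n$ unit vectors in $\mathbb R^d$. A hidden target $w^*$ is uniform on the unit sphere. In each round the learner selects a point $x\in X$ not selected before, predicts a value $z$, observes $w^*\cdot x$ and pays $(z-w^*\cdot x)^2$. We write $\mathcal L(\mathcal A,X)$ for the expected total loss of a learner $\mathcal A$.*

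**Definition 1.2** (Gain from Ordering [KMT23]). *Let $\mathcal L_{\rm rand}(X)$ be the least expected loss achievable when the order is uniformly random. Set*
$$\mathcal G(\mathcal A,X)=\frac{\mathcal L_{\rm rand}(X)}{\mathcal L(\mathcal A,X)},\qquad \mathcal G^*(X)=\sup_{\mathcal A}\mathcal G(\mathcal A,X).$$

Shuffling always achieves gain $1$, and $\mathcal G^*(X)=O(d)$ for every dataset. Theorem 1.5 of [KMT23] rules out an efficient $d^{1/\mathrm{poly}(\log\log d)}$-approximation of $\mathcal G^*$ under the Exponential Time Hypothesis (ETH). That bound still allows an efficient learner to achieve gain $d^{1-o(1)}$ whenever gain $\Omega(d)$ is possible. This leaves a basic question.

*When a good order is far better than a random one,*
*can an efficient learner obtain any of the benefit?*

### 1.1 Our Results and Techniques

In general it cannot. The sharpest form of our answer uses the following randomized, slicewise version of $\mathrm{FPT}\neq\mathrm W[1]$.

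**Hypothesis W.** *There is no constant $C$ such that, for every fixed $k$, $k$-Clique on $\nu$-vertex graphs has a bounded-error randomized algorithm running in time $O(\nu^C)$.*

**Theorem 1.3** (Efficient Learners Do Not Beat Random Order). *Fix $\varepsilon,\delta>0$ and a randomized polynomial-time learner $\mathcal A$.*

*(a) If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then for infinitely many $d$ there is a dataset $X$ of at most $d^5$ unit vectors in $\mathbb R^d$ with*
$$\mathcal G^*(X)\ge d^{1-\delta}\qquad\text{and}\qquad\mathcal G(\mathcal A,X)\le1+\varepsilon .$$

*(b) Under Hypothesis W, there is $c=c(\mathcal A,\varepsilon)>0$ such that for infinitely many $d$ there is a dataset $X$ of at most $d^{1/c}$ unit vectors in $\mathbb R^d$ with*
$$\mathcal G^*(X)\ge cd\qquad\text{and}\qquad\mathcal G(\mathcal A,X)\le1+\varepsilon .$$
*In particular, no polynomial-time learner approximates $\mathcal G^*$ within $o(d)$.*

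The reduction in [KMT23] is randomized, and randomized ETH implies both of our assumptions (see [CHKX06] for Hypothesis W). So Theorem 1.3 gives a larger factor from weaker assumptions. We also show that the underlying offline ordering problem is NP-hard to approximate within $d^{1-\delta}$ under deterministic reductions (Corollary 3.7). Part (a) and Corollary 3.7 use a recent theorem of Hair and Sahai [HS26]. Part (b) does not.

The main idea is that a single hidden direction can make all the remaining points nearly free. Suppose the span of the observed points contains $b=\sum_j\zeta^ju_j$, where $\zeta$ is small. Then $u_1$ is almost in the span. Once $u_1$ is observed, so is $u_2$, and so on. We arrange that $b$ can be extracted from a short linear dependency in a given matrix. Since $b$ is not a data point, the learner cannot simply pay for it. A Gaussian projection then ensures that, when there is no short dependency, all orders cost about the same.

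The linear factor is best possible, and the constant $c$ must depend on the learner.

**Theorem 1.4** (A Matching Learner for Arbitrary Data). *For every integer $t\ge0$ there is a learner $\mathcal A_t$, running in time $n^t$ times a fixed polynomial, with*
$$\mathcal G^*(X)\le O\Big(t+\frac d{t+1}\Big)\,\mathcal G(\mathcal A_t,X).$$

Finally, we remove the $\log d$ loss from Theorem 1.6 of [KMT23].

**Theorem 1.5** (Optimal Gain for Spherical Data). *Let $X$ consist of $n\ge d$ independent uniform unit vectors, and put $\lambda=(2\ln n)/d$. There is a polynomial-time greedy learner $\mathcal A$ such that, for all large $d$, with probability at least $0.99$ both $\mathcal G(\mathcal A,X)$ and $\mathcal G^*(X)$ are*
$$\Theta\big(\min\{d,\ (1+\lambda)\,n^{2/d}\}\big).$$
*Moreover, with probability $1-o(1)$ as $d\to\infty$, both equal $1+o(1)$ if $\lambda\to0$, and both equal $(\tfrac12+o(1))\,(1/d+e^{-\lambda}/\lambda)^{-1}$ if $\lambda\to\infty$.*

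### 1.2 Related Work

Self-directed learning has mostly been studied for classification [GS94, DKTZ23, DH24]. We know of no improvement to the regression bounds of [KMT23]. We take from that paper the spanning-cost formulation and the greedy rule for spherical data. Its Proposition 4.2 already gives the right order for the spherical lower bound. What is new in Theorem 1.5 is the matching upper bound and the leading constant.

Finding a short linear dependency is the minimum distance problem. Hair and Sahai [HS26] prove that it is NP-hard to approximate within $N^{1-\gamma}$ over every field, where $N$ is the block length. Part (b) needs dependencies of constant size. In that regime, constant-factor hardness is known over finite fields [B+19, HLLO26], but we need a much larger gap over the reals and so prove it directly. Our proof uses signed consistency tables, as in [DKRS03], and the multiplicity-code expanders of Kalev and Ta-Shma [KT22]. These two tools are also combined in [HS26]. We then amplify the gap with Tanner's construction [Tan81] on a sparse random graph.

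The paper [HS26] also mentions recent refutations of ETH. We have not examined them, and none of our results assumes ETH.

## 2 Notation and Preliminaries

For a sequence of nonzero vectors $c_1,c_2,\dots$, the $j$-th *residual* is
$$r_j=\operatorname{dist}\big(c_j,\operatorname{span}(c_1,\dots,c_{j-1})\big)^2/\|c_j\|^2 .$$
The *spanning cost* $C(\sigma)$ of a sequence $\sigma$ is the sum of its residuals. The Sequential Spanning Problem (SSP) of [KMT23] asks for $\mathrm{opt}(X)$, the least cost of an order of $X$. Every order has cost between $1$ and $d$. Let $\mathrm{opt}'(X)$ be the minimum, over all orders, of the sum of the first $\lfloor d/2\rfloor+1$ nonzero residuals.

In the hardness results, points have rational coordinates. Running time is measured in their total bit length, and learners read the digits of labels on demand.

The first part of the next lemma is from [KMT23]. The second part handles orders that depend on the observed labels. The proof is in Appendix A.

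**Lemma 2.1** (Loss and Spanning Cost).

1. *For a fixed order $\sigma$, the least expected loss is $C(\sigma)/d$, attained by predicting with the minimum-norm interpolant. Hence $\mathcal L_{\rm rand}(X)=\mathbf E_\sigma C(\sigma)/d$.*
2. *If a learner $\mathcal A$ produces the random order $\sigma$, then $d\,\mathcal L(\mathcal A,X)$ is at least each of*
$$\mathbf E\,C(\sigma)-3\sqrt d,\qquad \mathrm{opt}(X)/1000,\qquad (1-o(1))\,\mathrm{opt}'(X),$$
*where the $o(1)$ depends only on $d$.*

## 3 Beating Random Order under Arbitrary Data Is Hard

Proofs omitted from this section appear in Appendix B.

**Short Dependencies** Both parts of Theorem 1.3 start from the same promise problem.

**Definition 3.1.** *Let $K\le s$. An integer matrix is a YES $(K,s)$-instance if some set of at most $K$ columns is linearly dependent over $\mathbb R$. It is a NO $(K,s)$-instance if every set of at most $s$ columns is independent.*

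**Fact 3.2** ([HS26, Theorem 1.6], over $\mathbb R$). *Fix $\gamma\in(0,1)$. Given an integer matrix with $N$ columns and a positive integer $R$, it is NP-hard under deterministic reductions to distinguish two cases: some nonzero kernel vector has at most $R$ nonzero entries, or every nonzero kernel vector has more than $N^{1-\gamma}R$.*

Inputs with $R\ge N^\gamma$ are decided by a rank computation. So for rational $\gamma<1/2$, it is NP-hard to decide $(\lfloor N^\gamma\rfloor,\lfloor N^{1-\gamma}\rfloor)$-instances. For constant $K$ we prove the following.

**Proposition 3.3** (From Clique to Short Dependencies). *For every $k\ge3$ there is $K$ such that, for every $d_0$, a randomized algorithm maps a $\nu$-vertex graph to an integer $d\ge d_0$ and a matrix with at most $d^{7K}$ columns. With probability at least $0.99$, the matrix is a YES $(K,d)$-instance if the graph has a $k$-clique, and a NO $(K,d)$-instance otherwise. Both $d$ and the running time are $O_{k,d_0}(\nu^{C_0})$, for an absolute constant $C_0$.*

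**From Short Dependencies to SSP** Let $a_1,\dots,a_N\in\mathbb Z^m$ be the columns of a $(K,s)$-instance. Choose integers $L\ge2$ and $P>\max\{N(L-1),s\}$. We work in $\mathbb R^P\oplus\mathbb R^m$, where $u_1,\dots,u_P$ is the standard basis of the first summand. Split $[N(L-1)]$ into sets $I_1,\dots,I_N$ of size $L-1$, and put
$$M=\Big(2+\sum_i\|a_i\|^2\Big)^s,\qquad \theta=\frac1{2sM},\qquad b=\sum_{j=1}^PP^{-j}u_j,$$
$$v_i=\sum_{j\in I_i}u_j+w_i,\qquad w_i=\eta_i\,(a_i+\theta^ib).$$
Here $\eta_i$ is any nonzero rational of polynomial bit length with $\|w_i\|\le1/(2NL)$. In particular $\|v_i\|^2\le L$.

The *configuration* consists of all the $u_j$ and all the $v_i$. Its $i$-th *group* consists of the $L$ vectors $v_i$ and $u_j$, $j\in I_i$. Informally, selecting a whole group reveals $w_i$, and a dependency among the $a_i$ turns the revealed vectors into $b$.

**Lemma 3.4.**

1. *For a YES instance, some order of the configuration has cost at most $KL+2$, and its first $s$ vectors are independent.*
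2. *For a NO instance, every sequence of $s$ distinct vectors of the configuration is independent and has cost at least $s-1-s(2+\ln L)/L$. If $L=2$, its cost is at least $(s-1)/4$.*

**Reducing the Dimension** We next project to dimension $d=s$, so that the first $s$ independent points determine the entire cost.

**Lemma 3.5.** *Let $100\ln n\le d\le n$. A randomized polynomial-time algorithm maps nonzero rational vectors $c_1,\dots,c_n$ to rational unit vectors $x_1,\dots,x_n\in\mathbb R^d$ with the following guarantee, which holds with probability $1-O(1/n)$. Every independent sequence of $d$ of the $c_i$, with residuals $r_1,\dots,r_d$, is mapped to a basis of $\mathbb R^d$ with spanning cost*
$$\sum_{j=1}^d r_j\,\frac{d-j+1}d\ \pm\ O\big(\sqrt{d\log n}\big).$$
*For any one such sequence fixed in advance, the cost is also at most $1+4\sum_jr_j$ with probability $1-O(1/n)$.*

**Proposition 3.6.** *Fix $\varepsilon\in(0,1/2]$, $q\ge1$ and an integer $L$ with $(2+\ln L)/L\le\varepsilon/10$. For large $d$, a randomized reduction maps a $(K,d)$-instance with $N\le d^q$ columns to a dataset $X$ of at most $d^{q+3}$ unit vectors in $\mathbb R^d$. Its running time is a fixed polynomial in $d$ and the input length. With probability $1-o(1)$:*

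- *$\mathcal L_{\rm rand}(X)=1/2+o(1)$;*
- *for a YES instance, $\mathcal G^*(X)\ge d/(20KL)$;*
- *for a NO instance, $\mathrm{opt}(X)\ge(1-\varepsilon/4)\,d/2$.*

*Proof.* Build the configuration with $s=d$ and $P=d^2N$, and apply Lemma 3.5. Since $\log n=O(\log d)$, its error term is $o(d)$.

With probability at least $1-1/d$, a random order starts with the images of $d$ of the orthonormal vectors $u_j$. Such an order costs $d/2+o(d)$. Every order costs at most $d$, so the first item follows from Lemma 2.1.

For a YES instance, the first $d$ vectors of the order in Lemma 3.4 map to a basis of cost at most $4(KL+2)+1\le9KL$. All later points are free. The second item follows from the first and Lemma 2.1.

For a NO instance, the first $d$ points of any order cost at least
$$\frac{d+1}2-\sum_{j\le d}(1-r_j)-o(d)\ \ge\ \frac d2-\frac{\varepsilon d}{10}-o(d).\qquad\square$$

**Proof of Theorem 1.3** We may assume that $\varepsilon\le1/2$ is rational and that $\delta<1$. Consider the following test for a $(K,d)$-instance. Build $X$ by Proposition 3.6, and run $\mathcal A$ on $\lceil20/\varepsilon\rceil$ independent uniform targets. Accept if one of the resulting orders costs less than $(1-\varepsilon/4)d/2$.

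This takes polynomial time. Spanning costs can be computed exactly. Each label has density $O(\sqrt d)$, so sampling the target to polynomially many bits reproduces all digits read by $\mathcal A$, except with negligible probability.

Condition on the conclusions of Proposition 3.6. A NO instance is always rejected. Suppose the instance is YES and $\mathcal G(\mathcal A,X)>1+\varepsilon$. For large $d$, Lemma 2.1 gives
$$\mathbf E\,C(\sigma)\le\frac{(1+o(1))\,d}{2(1+\varepsilon)}+3\sqrt d\le\Big(1-\frac\varepsilon2\Big)\frac d2 .$$
By Markov's inequality, each run leads to acceptance with probability at least $\varepsilon/4$. So the test accepts with probability at least $0.99$.

Suppose the conclusion of (a) fails. Use Fact 3.2 with a rational $\gamma\le\delta/3$, taking $K=\lfloor N^\gamma\rfloor$, $d=\lfloor N^{1-\gamma}\rfloor$ and $q=2$. For large $N$ we have $d/(20KL)\ge d^{1-\delta}$. Thus $\mathcal A$ has gain above $1+\varepsilon$ on the YES datasets, and the test decides an NP-hard problem. Instances with bounded $N$ are solved directly. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.

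Suppose the conclusion of (b) fails for every $c>0$. Fix $k$, take $K$ from Proposition 3.3, and put $q=7K$ and $c=1/(20KL)$. Then $q+3\le1/c$. If $d_0$ is large enough, $\mathcal A$ has gain above $1+\varepsilon$ on the YES datasets. The test therefore decides $k$-Clique in time $O_k(\nu^C)$, with $C$ independent of $k$. This contradicts Hypothesis W. $\square$

**Corollary 3.7** (NP-hardness of SSP). *For every $\delta>0$, approximating SSP within $d^{1-\delta}$ is NP-hard under deterministic reductions, even when $n\le2d$.*

*Proof.* Use Fact 3.2 with a rational $\gamma\le\min\{\delta,1\}/3$, and delete redundant rows so that $m\le N$. Take the configuration with $L=2$ and $P=N+1$, without projecting. Then $n=2N+1$ and $N<d\le2N+1$. Lemma 3.4 gives a gap of $(s-1)/(8K+8)=\Omega(N^{1-2\gamma})$.

It remains to normalize over the rationals. Write $v_i=u+\eta y$, and choose $\eta=2(u\cdot y-\kappa)/(\kappa^2-\|y\|^2)$ for a large integer $\kappa$. Then $\|v_i\|=|1+\kappa\eta|$ is rational. $\square$

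## 4 An $\varepsilon d$-Approximation for Arbitrary Data

We combine the easiest-first rule with the standard device of partial enumeration.

---

**Algorithm 1** SEEDEDGREEDY$(X,t)$

For each set of at most $t$ points, list these points first. Then repeatedly append an unlisted point closest to the current span.

Use the cheapest order found, and predict with the minimum-norm interpolant.

---

**Proof of Theorem 1.4** Fix an optimal order. Consider the run that starts from its $t$ points of largest residual (all points, if $n<t$). Every other point has residual at most $\mathrm{opt}/(t+1)$ in the optimal order.

At any greedy step, look at the earliest point of the optimal order that is still unlisted. All its predecessors are listed, so its squared distance from the current span is at most $\mathrm{opt}/(t+1)$. The greedy choice costs no more.

At most $d$ steps have positive cost, and $\mathrm{opt}\ge1$. The total is therefore at most $(t+d/(t+1))\,\mathrm{opt}$. Lemma 2.1 completes the proof. $\square$

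## 5 A Constant-Factor Approximation for Spherical Data

We use the greedy rule of [KMT23], with blocks of equal size.

---

**Algorithm 2** BLOCKGREEDY$(X)$

Split the indices into $d$ blocks, each of size at least $\lfloor n/d\rfloor$.

In round $j\le d$, select a point of block $j$ closest to the current span. Then select the remaining points in any order.

Always predict with the minimum-norm interpolant.

---

Put $\Lambda=\max\{\lambda,1\}$ and $\Psi=1+de^{-\Lambda}/\Lambda$. The greedy residuals start near $e^{-\Lambda}$ and decay geometrically over about $d/\Lambda$ rounds. Accounting for this decay is what removes the factor $\log d$. The next two propositions are proved in Appendix C.

**Proposition 5.1.** *The order $\sigma$ of Algorithm 2 satisfies $\mathbf E_XC(\sigma)=O(\Psi)$. If $\lambda\to\infty$, then $\mathbf E_XC(\sigma)\le(1+o(1))\Psi$.*

**Proposition 5.2.** *With probability $1-o(1)$, we have $\mathrm{opt}'(X)=\Omega(\Psi)$. If $\lambda\to\infty$, then $\mathrm{opt}'(X)\ge(1-o(1))\Psi$ with probability $1-o(1)$.*

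**Proof of Theorem 1.5** Over random $X$ and a random order, the spanning cost is $1+\sum_{j=1}^{d-1}Y_j$, with independent $Y_j\sim\mathrm{Beta}(\frac{d-j}2,\frac j2)$. This has mean $(d+1)/2$ and variance at most $1$. Averaging over the order can only reduce the variance. Hence $\mathcal L_{\rm rand}(X)=1/2+o(1)$ with probability $1-o(1)$.

The two propositions, Markov's inequality and Lemma 2.1 now show that both gains are $\Theta(d/\Psi)$ with probability at least $0.99$. This is the stated order of magnitude.

Suppose $\lambda\to\infty$. The nonnegative variable $C(\sigma)/\Psi$ has mean at most $1+o(1)$, and it is at least $1-o(1)$ with probability $1-o(1)$. It therefore tends to $1$ in probability, and both gains are $(1+o(1))\,d/(2\Psi)$.

Suppose $\lambda\to0$. Apply the proof of Lemma 3.5, before rounding, to orthonormal vectors $c_i$. With probability $1-o(1)$, every order of $X$ costs $d/2+o(d)$. By Lemma 2.1, both gains are $1+o(1)$. $\square$

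## 6 Conclusion and Limitations

Under Hypothesis W, polynomial-time learners can approximate the gain from ordering within every fixed fraction of $d$, and no better. Our hard datasets rely on high-precision coordinates and noiseless labels, and we do not know whether the linear gap survives noise. We also leave open the optimal running time for a $d/t$-approximation, and the leading constant for spherical data when $\log n=\Theta(d)$.

## A Missing Proofs from Section 2

*Proof of Lemma 2.1.* Fix the learner's internal randomness. Discard the rounds with zero residual, since their labels are already determined. Let $q_j$ and $r_j$ be the Gram–Schmidt directions and residuals of the other rounds. If necessary, complete the $q_j$ to an orthonormal basis and set the extra $r_j$ to zero.

Put $\omega_j=w^*\cdot q_j$. Both $q_j$ and $r_j$ are functions of $\omega_1,\dots,\omega_{j-1}$. By induction, given these values, the component of $w^*$ orthogonal to $q_1,\dots,q_{j-1}$ is uniform on a sphere in that orthogonal complement. Consequently $\omega$ is a uniform unit vector, whatever the learner does.

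The conditional mean of the $j$-th label is the minimum-norm prediction. Its conditional variance is $r_jZ_j/d$, where
$$Z_j=\frac d{d-j+1}\sum_{i\ge j}\omega_i^2 .$$
Hence $d\,\mathcal L\ge\mathbf E\sum_jr_jZ_j$, with equality for that predictor. The moments of the Beta distribution give $\mathbf EZ_j=1$ and $\operatorname{Var}Z_j\le2/(d-j+1)$. Part 1 follows. Also $\sum_j\mathbf E|Z_j-1|\le3\sqrt d$, which gives the first bound of part 2.

For the other two bounds, it suffices to bound $\mathbf E\min_jZ_j$ from below over the relevant range of $j$. Represent $Z_{d-k+1}$ as $(S_k/k)/(S_d/d)$, where $S_k$ are the partial sums of independent $\chi^2_1$ variables. Chernoff's bound gives
$$\sum_{k\ge1}\Pr[S_k\le k/100]\le\sum_{k\ge1}(e/100)^{k/2}<1/5 .$$
Also $\Pr[S_d>2d]\le1/2$. So $\min_jZ_j\ge1/200$ with probability at least $0.3$, which proves the second bound.

By the strong law of large numbers, $\min_{d/2\le k\le d}(S_k/k)/(S_d/d)\to1$ almost surely. Fatou's lemma gives the third bound. $\square$

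## B Missing Proofs from Section 3

### B.1 From Clique to Short Dependencies

Fix $k\ge3$. For an integer $\ell\ge1$, put
$$\Delta=k\ell,\qquad D=8k^2\Delta\ell,\qquad K_0=k^2D,\qquad K=K_0^2,\qquad \gamma=\frac1{2k^2}.$$
Choose $\ell$ so that $2^{\ell-1}\ge6K$. This is possible because $K$ is polynomial in $\ell$. Let $p$ be the least prime with $p>\max\{4^\ell,D\}$ and $p^{\Delta\ell}\ge\nu$. By Bertrand's postulate, $p^{\Delta\ell}=O_k(\nu)$.

For a polynomial $f$ over $\mathbb F_p$ and $\alpha\in[D]$, let
$$J_\alpha f=\big(f(\alpha),f'(\alpha),\dots,f^{(\ell-1)}(\alpha)\big).$$
On tuples of polynomials, $J_\alpha$ acts coordinatewise.

A *table* is a real function $\mu$ on a finite set, and $|\mu|$ is the size of its support. Its *image* under a map $\pi$ is the table $(\pi\mu)(y)=\sum_{\pi(x)=y}\mu(x)$. Clearly $|\pi\mu|\le|\mu|$.

The next lemma is a version of the expansion theorem of [KT22], and the proof follows their method.

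**Lemma B.1.** *Let $\mu$ be a table on tuples of polynomials of degree less than $\Delta$, with $|\mu|\le2^{\ell-1}$. Then $\mathbf E_{\alpha\in[D]}|J_\alpha\mu|\ge(1-\gamma)|\mu|$.*

*Proof.* Let $\mathcal F$ be the support. We claim that
$$\sum_\alpha\big(|\mathcal F|-|J_\alpha\mathcal F|\big)\le2\Delta\ell\,|\mathcal F|.\tag{1}$$
At most $2(|\mathcal F|-|J_\alpha\mathcal F|)$ elements share their image with another element. Each of the rest gives its own nonzero entry of $J_\alpha\mu$. Since $4\Delta\ell/D=\gamma$, the lemma follows from (1).

As $p>\binom{|\mathcal F|}2$, some $\mathbb F_p$-linear combination of the coordinates is injective on $\mathcal F$. It commutes with $J_\alpha$, so it suffices to prove (1) for single polynomials. We will find $f\in\mathcal F$ that shares its image for at most $2\Delta\ell$ values of $\alpha$. Removing $f$ and using induction then gives (1).

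Consider polynomials $Q(T,Y_0,\dots,Y_{\ell-1})$ that are multilinear in $Y$ and have degree at most $\Delta\ell$ in $T$. Write $Q_f=Q(T,f,\dots,f^{(\ell-1)})$, which has degree less than $2\Delta\ell$. Requiring $Q_f=0$ for all $f\in\mathcal F$ imposes at most $2^\ell\Delta\ell$ linear conditions on $2^\ell(\Delta\ell+1)$ coefficients. Take a nonzero solution of least total degree in $Y$.

Since $\mathcal F$ is nonempty, $Q$ involves some $Y_j$. Take the largest such $j$ and write $Q=Q^1Y_j+Q^0$. By minimality, $Q^1_f\ne0$ for some $f\in\mathcal F$. Fix $\alpha$ with $Q_f^1(\alpha)\neq0$; this excludes fewer than $2\Delta\ell$ values.

Suppose $g\in\mathcal F\setminus\{f\}$ has $J_\alpha g=J_\alpha f$. Then $g-f$ vanishes at $\alpha$ to some exact order $e$ with $\ell\le e<p$. We have
$$0=Q_g-Q_f=Q^1_f\,(g^{(j)}-f^{(j)})+(Q^1_g-Q^1_f)\,g^{(j)}+(Q^0_g-Q^0_f).$$
The first term vanishes to order exactly $e-j$. The other two vanish to order at least $e-j+1$, because $Q^0$ and $Q^1$ involve only lower derivatives. This is a contradiction. $\square$

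**Lemma B.2.** *In time $O_k(\nu^{O(1)})$, a graph $H$ can be mapped to an integer matrix $A$ that is a YES $(K_0,6K)$-instance if $H$ has a $k$-clique, and a NO $(K_0,6K)$-instance otherwise.*

*Proof.* Let $V=(\mathbb F_p[Z]_{<\Delta})^\ell$ and $U=(\mathbb F_p[T]_{<\Delta})^\ell$. Identify the vertices of $H$ with distinct elements of $V$. For $f(T,Z)$ of degree less than $\Delta$ in each variable, set
$$R_\alpha f=\big(\partial_T^if(\alpha,Z)\big)_{i<\ell}\in V,\qquad C_\beta f=\big(\partial_Z^if(T,\beta)\big)_{i<\ell}\in U .$$
We regard $J_\beta$ on $V$ and $J_\alpha$ on $U$ as maps to $\ell\times\ell$ matrices, indexed so that $J_\beta R_\alpha f=J_\alpha C_\beta f$.

The columns of $A$ correspond to the entries of the following unknown tables.

- For each pair $e=\{i<j\}\subseteq[k]$ and each $\alpha\in[D]$, there is a table $\mu_{e,\alpha}$ on the triples $(x_i,x_j,z)\in V^3$ for which $x_ix_j$ is an edge of $H$.
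- For each $\beta\in[D]$, there is a table $\rho_\beta$ on $U$.

The rows of $A$ express two families of homogeneous equations.

(I) For all $e=\{i<j\}$, $\alpha$ and $\beta$, the table $J_\beta\mu_{e,\alpha}$ equals the image of $\rho_\beta$ under $y\mapsto(J_iy,J_jy,J_\alpha y)$.

(II) For all $\alpha$ and all pairs $e,e'$ containing a common index $i$, the tables $\mu_{e,\alpha}$ and $\mu_{e',\alpha}$ have the same image on the coordinates $(x_i,z)$.

There are $O_k(\nu^3)$ unknowns and equations.

*Completeness.* Let $x_1,\dots,x_k$ be a clique. Since $\Delta=k\ell$, Hermite interpolation gives $f$ with $R_if=x_i$ for all $i\le k$. Let $\mu_{\{i,j\},\alpha}$ be the indicator of $(x_i,x_j,R_\alpha f)$, and let $\rho_\beta$ be the indicator of $C_\beta f$. This solution has $D(\binom k2+1)\le K_0$ nonzero entries.

*Soundness.* Take a nonzero real solution with at most $6K$ nonzero entries, and put $S=\mathbf E_\beta|\rho_\beta|$. By (I) and Lemma B.1,
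$$(1-\gamma)\,|\mu_{e,\alpha}|\le S\qquad\text{for all }e,\alpha .$$
In particular $S>0$, since otherwise every table would vanish.

By (II), the image $\tau_\alpha$ of $\mu_{e,\alpha}$ on the coordinate $z$ does not depend on $e$. By (I), $J_\beta\tau_\alpha=J_\alpha\rho_\beta$. A second use of Lemma B.1 gives
$$\mathbf E_\alpha|\tau_\alpha|\ge\mathbf E_{\alpha,\beta}|J_\alpha\rho_\beta|\ge(1-\gamma)S .$$
Fix $\alpha$ with $|\tau_\alpha|\ge(1-\gamma)S$. For every $e$ we then have
$$|\mu_{e,\alpha}|\le(1-\gamma)^{-2}|\tau_\alpha|\le(1+3\gamma)|\tau_\alpha| .$$

Each $z$ in the support of $\tau_\alpha$ occurs in at least one triple in the support of $\mu_{e,\alpha}$. So at most $3\gamma|\tau_\alpha|$ of these values occur in more than one. Since $3\gamma\binom k2<1$, some $z$ occurs in exactly one triple for every $e$. By (II), these triples agree on each $x_i$. Each of them is an edge of $H$, so $x_1,\dots,x_k$ is a clique. $\square$

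*Proof of Proposition 3.3.* Let $A$ be the matrix of Lemma B.2, with $N_0$ columns. Put $d=\max\{d_0,K,\lceil(2N_0)^{1/K}\rceil\}$, so that $d^K=O_{k,d_0}(N_0)$.

Sample $E\subseteq[N_0]^2$ by keeping each pair independently with probability $d^{-4}$. Form the linear system
$$AZ=0,\qquad AZ^{\top}=0,$$
whose unknowns are the entries of a matrix $Z$ supported on $E$. Output the block-diagonal sum of $10d^{4K}$ independent such systems. It has at most $10d^{4K}N_0^2\le d^{7K}$ columns, and its size is $O_{k,d_0}(\nu^{O(1)})$.

Suppose $H$ has a $k$-clique, and let $z\neq 0$ be a kernel vector of $A$ with at most $K_0$ nonzero entries. Then $zz^\top$ solves any block that contains its support. Each block does so with probability at least $d^{-4K}$, so some block does with probability at least $1-e^{-10}$.

Suppose $H$ has no $k$-clique. A dependency among at most $d$ columns gives, in some block, a solution $Z\ne0$ with at most $d$ nonzero entries. Each nonzero row or column of $Z$ has more than $6K$ nonzero entries. If there are $t$ such rows and columns in total, they span at least $3Kt$ pairs of $E$, and so $t\le d$. The probability that some block contains such a pattern is at most
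$$10d^{4K}\sum_{t=1}^d(2N_0)^t\,(t^2d^{-4})^{3Kt}\le10d^{4K}\sum_{t\ge1}d^{-5Kt}\le20d^{-K}<0.01.\qquad\square$$

### B.2 The Cost of the Configuration

*Proof of Lemma 3.4.* **YES instances.** Let $W$ index a minimal dependent set of at most $K$ columns. Its dependency $\sum_{i\in W}z_ia_i=0$ is unique up to scaling. By Cramer's rule and Hadamard's inequality, we may take integers $z_i$ with $1\le|z_i|\le M$. The number $\zeta=\sum_{i\in W}z_i\theta^i$ is nonzero, because its lowest-order term dominates the rest.

First select the groups indexed by $W$, at cost at most $KL$. Their span contains $\sum_{i\in W}(z_i/\eta_i)\,w_i=\zeta b$.

Next select the remaining $u_j$ in increasing order. When $u_j$ is reached, the span contains $b$ and $u_1,\dots,u_{j-1}$. It therefore contains $u_j+\sum_{l>j}P^{j-l}u_l$. The residual of $u_j$ is at most $2/P^2$, so this stage costs at most $1$.

Finally select the remaining $v_i$. Each is within $\|w_i\|\le1/(2NL)$ of the span and has norm at least $1/2$, so this stage also costs at most $1$.

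For independence, note that $u_P$ lies in no group and is not among the first $s$ vectors. It is enough to show that $u_1,\dots,u_{P-1}$ and the $v_i$ with $i\in W$ are independent. In any relation among them, the $\mathbb R^m$-component forces the coefficient of $v_i$ to be $tz_i/\eta_i$ for a common $t$. The $u_P$-coordinate then gives $t\zeta P^{-P}=0$. So $t=0$ and the relation is trivial.

**NO instances.** Let $c_1,\dots,c_s$ be distinct vectors of the configuration, and let $S$ be the set of $i$ for which $v_i$ occurs. The columns $a_i$ with $i\in S$ are independent. Looking at the $\mathbb R^m$-component shows that the sequence is independent too.

The Gram matrix of these columns has determinant at least $1$ and trace at most $\sum_i\|a_i\|^2$. Its least eigenvalue is thus at least $1/M$. Since $\|b\|\le1$, for every $\phi\in\mathbb R^P$ there is $\psi\in\mathbb R^m$ with
$$\psi\cdot a_i=-\theta^i\,\phi\cdot b\quad(i\in S),\qquad \|\psi\|^2\le Ms\theta^2\|\phi\|^2\le\|\phi\|^2/s .$$
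Let $\bar c$ denote the vector $c$ with its term $w_i$, if any, deleted. Then $(\phi+\psi)\cdot c_j=\phi\cdot\bar c_j$ for all $j$. So if $\phi\neq0$ is orthogonal to $\bar c_1,\dots,\bar c_{j-1}$,
$$r_j\ge\Big(1-\frac1s\Big)\frac{(\phi\cdot\bar c_j)^2}{\|\phi\|^2\,\|c_j\|^2}.$$

We use this to obtain $r_j\ge(1-1/s)\beta_j$, with $\beta_j$ defined by cases. If $c_j$ belongs to a group, let $h$ be the number of vectors of that group still unselected after step $j$.

- If $c_j$ is a basis vector that lies in no group, or precedes the $v_i$ of its group, take $\phi=c_j$ and $\beta_j=1$.
- If $c_j=v_i$, let $\phi$ be the sum of the $h$ unselected basis vectors of the group, and take $\beta_j=h/L$.
- If $c_j$ is a basis vector that follows the $v_i$ of its group, let $\phi$ be $c_j$ minus the average of the $h$ unselected ones, and take $\beta_j=h/(h+1)$.

When $h=0$, the last two bounds are trivial.

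Suppose a group contributes $g$ vectors to the sequence. The second case contributes at most $g/L$ to $\sum_j(1-\beta_j)$. The third contributes at most $\sum_{l=L-g+1}^L1/l\le g(1+\ln L)/L$. Summing over groups gives $\sum_j\beta_j\ge s-s(2+\ln L)/L$, which proves the first bound.

If $L=2$, the first vector selected from each group has $\beta_j\ge1/2$, as does every vector outside the groups. These make up at least half of the sequence, so $\sum_j\beta_j\ge s/4$. $\square$

### B.3 Gaussian Projection

*Proof of Lemma 3.5.* We use the following consequence of [LM00, Lemma 1]. A sum of at most $m$ independent $\chi^2_1$ variables with weights in $[0,1]$ is within $2\sqrt{mx}+2x$ of its mean, except with probability $2e^{-x}$.

Let $\Gamma$ be a standard Gaussian matrix with $d$ rows. Put $g_i=\Gamma c_i/\|c_i\|$, and for now let $x_i=g_i/\|g_i\|$. With probability $1-O(1/n)$, every $\|g_i\|^2$ lies in $[d/2,2d]$ and equals $d\pm O(\sqrt{d\log n})$.

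Fix an independent sequence of $d$ of the $c_i$. The matrix $\Gamma$ maps its orthonormal Gram–Schmidt directions to independent standard Gaussian vectors. So the squared distance of the $j$-th image $g$ from the span of the earlier images is $r_j\xi_j$, where the $\xi_j\sim\chi^2_{d-j+1}$ are independent.

Apply the tail bound with $m=d^2$ and $x=2d\ln n$, and take a union bound over at most $n^d$ sequences. For all of them,
$$\sum_jr_j\xi_j=\sum_jr_j(d-j+1)\pm O\big(d\sqrt{d\log n}\big).$$
Dividing each term by the corresponding $\|g_i\|^2$ gives the first estimate. For one fixed sequence, all $\xi_j\le2d$ with probability $1-O(1/n)$, and then the cost is at most $4\sum_jr_j$.

It remains to round. Since $\Pr[\xi_j\le t]\le\sqrt t$, with probability $1-O(1/n)$ every $\xi_j$ of every sequence exceeds $n^{-2d-4}$. Each product $r_1\cdots r_j$ is a positive rational of polynomial bit length. Thus every prefix of every image sequence has Gram determinant at least $2^{-\mathrm{poly}}$.

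Each residual is a ratio of two such determinants. Moving each unit vector to another within distance $2^{-B}$ changes a determinant by at most $d!\,d\,2^{1-B}$. So a polynomial $B$ keeps all these sequences independent and changes each cost by less than $1$.

We can compute rational unit vectors with this accuracy in polynomial time. Sample $\Gamma$ to polynomially many bits, and round each $x_i$ in stereographic coordinates. $\square$

## C Missing Proofs from Section 5

In this appendix $a_j=(d-j)/2$. The squared distance of a uniform unit vector from a fixed $j$-dimensional subspace is $Y_j\sim\mathrm{Beta}(a_j,j/2)$. Let $H$ denote binary entropy in nats.

**Lemma C.1.** *For $1\le j<d$ and $0<y\le1$,*
$$\frac{y^{a_j}}{2d}\le\Pr[Y_j\le y]\le e^{dH(j/d)/2}\,y^{a_j}.$$

*Proof.* The probability equals
$$\frac{y^{a_j}}{B(a_j,j/2)}\int_0^1t^{a_j-1}(1-yt)^{j/2-1}\,dt .$$
For $j\ge2$ this is at least $y^{a_j}$. For $j=1$ it is at least $y^{a_j}/(a_jB(a_j,\frac12))$, and $B(a_j,\frac12)\le\pi$.

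For the upper bound, write $Y_j=\xi/(\xi+\xi')$ with independent $\xi\sim\chi^2_{d-j}$ and $\xi'\sim\chi^2_j$. Put $\alpha=1-j/d$ and $t=\alpha/y$. Then
$$\Pr[Y_j\le y]\le\mathbf E\,e^{t(y\xi'-(1-y)\xi)/2}=(1+t(1-y))^{-a_j}(1-\alpha)^{-j/2}\le(y/\alpha)^{a_j}(1-\alpha)^{-j/2}.\qquad\square$$

### C.1 The Cost of Algorithm 2

*Proof of Proposition 5.1.* If $\lambda<1$, the bound $C(\sigma)\le d$ suffices. Otherwise put $n'=n/(4d^2)$ and $\lambda'=(2\ln n')/d=\lambda-o(1)$.

Block $j+1$ is independent of the current span. By Lemma C.1, the expected residual in round $j+1$ is at most
$$\int_0^\infty e^{-n'y^{a_j}}\,dy=\Gamma(1+1/a_j)\,e^{-\lambda'd/(d-j)}\le\Gamma(1+1/a_j)\,e^{-\lambda'(1+j/d)} .$$
The Gamma factor is at most $1$, except that it equals $2$ when $j=d-1$. Summing the geometric series gives
$$\mathbf E_XC(\sigma)\le1+e^{-\lambda'}+de^{-\lambda'}/\lambda',$$
which implies both claims. $\square$

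### C.2 The Cost of the Best Order

*Proof of Proposition 5.2.* If $\Lambda>d$, then $\Psi=1+o(1)$, and $\mathrm{opt}'\ge1$ suffices. So assume $\Lambda\le d$. Fix $\rho\in(0,1/2]$ and put
$$h=\lfloor\rho d\rfloor,\qquad N=e^{\Lambda d/2}\ge n,\qquad\kappa=\exp\Big(-\frac{H(\rho)+8(\ln d)/d}{1-\rho}\Big),\qquad y_j=\kappa N^{-1/a_j}.$$
Almost surely $X$ is in general position. For $1\le l\le h$, a fixed sequence of $l+1$ distinct indices has residuals $1,Y_1,\dots,Y_l$, with the $Y_j$ independent. By Lemma C.1, each variable $a_j\ln(1/Y_j)-dH(\rho)/2$ is stochastically dominated by a standard exponential.

A sum of $l$ independent standard exponentials exceeds $x\ge l$ with probability at most $(ex/l)^le^{-x}$. Take $x=(l+1)\ln N+4l\ln d$, so that $x/l\le2d^2$. A union bound over all sequences and all $l$ has total failure probability at most $\sum_{l\ge1}(2e/d^2)^l=o(1)$.

We also have $a_j\ln(1/\kappa)\ge dH(\rho)/2+4\ln d$ for $j\le h$. So with probability $1-o(1)$, every order satisfies
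$$\sum_{j=1}^la_j\ln(Y_j/y_j)\ge-\ln N\qquad(1\le l\le h).\tag{2}$$

The weights $y_j/a_j$ decrease with $j$, because $te^{-t}$ decreases for $t\ge1$ and $(\ln N)/a_j\ge\Lambda\ge1$. Use the inequality $Y\ge y+y\ln(Y/y)$, and sum by parts using (2). This gives
$$\sum_{j=1}^hY_j\ge\sum_{j=1}^hy_j-\frac{y_1}{a_1}\ln N\ge\sum_{j=1}^hy_j-\Lambda e^{-\Lambda}.$$
For $j\le h$ we have $y_j\ge\kappa e^{-\Lambda}e^{-\Lambda j/((1-\rho)d)}$. Comparing the sum with an integral, we obtain
$$\mathrm{opt}'(X)\ge1-(\Lambda+1)e^{-\Lambda}+\kappa(1-\rho)\big(1-e^{-\rho\Lambda}\big)\frac{de^{-\Lambda}}\Lambda .$$
Since $(\Lambda+1)e^{-\Lambda}\le2/e<1$, taking $\rho=1/2$ gives $\mathrm{opt}'(X)=\Omega(\Psi)$.

If $\lambda\to\infty$, the bound is at least $\big((1-\rho)e^{-H(\rho)/(1-\rho)}-o(1)\big)\Psi$ for each fixed $\rho$. Letting $\rho\to0$ proves the second claim. $\square$
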